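\documentclass[a4paper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf Anytime Instant MPC for Constrained Linear Systems and a Sharp\\ First-Order Barrier for Polyhedral Designs with Affine Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instant model predictive control (iMPC) replaces the solver in MPC by a differential equation that runs together with the plant. This paper studies how such a controller can enforce hard constraints, and how large it must be. We consider stabilizable continuous-time linear plants with a positive definite quadratic cost and a constraint polytope around the origin. We construct an explicit finite-dimensional iMPC that, from any strictly feasible plan, satisfies the constraints at all times and stabilizes the plant at every optimizer gain, including zero. If the gain is bounded away from zero, the constraints also hold under a set of disturbances that does not depend on the gain. With $L$ inequality constraints, the controller covers a fraction $1-O(1/L)$ of any fixed sublevel set of the infinite-horizon optimal cost. We then prove that this order is optimal among all designs whose feasible polyhedron is invariant under a time-invariant affine shift of the plan, whatever their number of variables. The lower bound holds for a constrained oscillator, and, relative to the null controllable set, for every stabilizable plant with one bounded input and at least two unstable modes. It rests on a bound on how sharply a positive linear system can switch.
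\end{abstract}

\section{INTRODUCTION}
Model predictive control (MPC) is used mainly because it handles constraints, and its main cost is the online solver. Yoshida, Inoue, and Hatanaka \cite{YIH} proposed {\it instant} MPC (iMPC), in which the primal-dual gradient flow of a discretized optimal control problem is connected to the plant in continuous time. Their dissipativity-based stability condition does not depend on the speed of the flow, as noted in \cite{MKK}. However, the plant must be stable or stabilized in advance, the constraints can be violated in transients, and the agreement with MPC is shown only numerically.

Other approaches add requirements of their own. Dynamically embedded and time-distributed MPC need a sufficiently fast optimizer \cite{NLK,LNK}. The port-Hamiltonian flows of \cite{GS,vdS} are infinite-dimensional. Anytime schemes \cite{SMR,FE17,REAP} tolerate a slow optimizer because the previous plan, shifted by one stage, is again feasible. A continuous-time controller must instead shift its plan by a fraction of a stage, and a piecewise constant input then leaves its grid. The same difficulty arises whenever MPC is sampled faster than it is discretized \cite{GN}. It can be avoided by moving and resetting the grid \cite{DG}, or by shift-invariant basis functions with semi-infinite constraints \cite{MD}. For an exactly computed control law, Blanchini, Miani, and Pellegrino \cite{BMP} showed that the forward Euler prediction model also avoids it, but this model is only first-order accurate.

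This paper asks whether a fixed finite-dimensional flow can deliver the guarantees of constrained MPC at every speed, and whether a more accurate discretization can make it smaller. For linear plants with polytopic constraints and quadratic cost, Theorem~\ref{thm:main} answers the first question affirmatively, given a strictly feasible initial plan. It uses $O(1/\varepsilon)$ inequalities to reach accuracy $\varepsilon$. Theorem~\ref{thm:barrier} answers the second question negatively for all polyhedral designs with a time-invariant affine shift: in the worst case, no choice of basis, grid, prediction model, or auxiliary variables improves the order $1/\varepsilon$. This is a counterpart for MPC of the order barriers for monotone numerical schemes \cite{God,BC}.

Section II defines the class of controllers. Section III presents the controller, its guarantees, and the barrier. Section IV works out an example, and Section V concludes. The proofs are in the Appendix.
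\smallskip

Notation: $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, and vector inequalities are entrywise. A square matrix is Metzler if its off-diagonal entries are nonnegative.

\section{Problem Statement}

\subsection{Plant System and Optimal Cost}
The plant and its constraint are
\begin{align}
\dot x=Ax+Bu+d,\qquad y:=(x,u)\in\Y, \label{plant}
\end{align}
where $x\in\R^n$ is measured and $u\in\R^m$. The disturbance $d$ is zero unless stated otherwise. A trajectory on $[0,\infty)$ that satisfies the constraint is {\it admissible}. Its cost is $J:=\int_0^\infty\ell(y(t))\,dt$.
\smallskip

\begin{assumption}\label{ass}
The pair $(A,B)$ is stabilizable, the set $\Y=\{y: Gy\le\mathbf 1\}$ is bounded, and $\ell$ is a positive definite quadratic form.
\end{assumption}
\smallskip

Let $V(x)\in[0,\infty]$ be the infimum of $J$ over admissible trajectories from $x$. This convex function is the benchmark for our controllers. It involves neither a discretization nor a finite horizon.

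\subsection{Polyhedral iMPC Framework}
Let $z$ be the decision vector, of any finite dimension, and let $\xi:=(x,z)$. We consider controllers
\begin{align}
\dot z=M(\xi)+k(t)\,\Theta(\xi),\qquad u=E(\xi). \label{class}
\end{align}
The maps $M$ and $E$ are affine. The {\it shift} $M$ advances the plan in time, $\Theta$ is an arbitrary optimization field, and the gain $k(t)\ge0$ is the speed of the optimizer. The flow of \cite{YIH} has this form with $M=0$, once its multipliers are included in $z$.
\smallskip

\begin{definition}\label{def}
An {\it anytime design of size $L\ge1$} is a controller (\ref{class}) together with a nonempty polyhedron $\Z$, described by at most $L$ inequalities and any number of equalities, such that
\begin{enumerate}
\item $(x,E(\xi))\in\Y$ for all $\xi\in\Z$;
\item $\Z$ is forward invariant for (\ref{plant}) and (\ref{class}) when $k\equiv0$.
\end{enumerate}
Its {\it domain} is $\X:=\{x:(x,z)\in\Z\text{ for some }z\}$.
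\end{definition}
\smallskip

Condition 2) is the continuous-time form of the usual argument for recursive feasibility: a shifted feasible plan is feasible. If $\Theta$ is continuous on $\Z$, then 2) is necessary for $\Z$ to be invariant at all constant gains $k>0$, because tangent cones are closed.

We seek anytime designs that are stabilizing at every gain and whose domain contains $(1-\varepsilon)\{V\le c\}$ for a given level $c$. We also ask how their size must grow as $\varepsilon\to0$.

\section{Anytime Instant Model Predictive Control}

\subsection{Realization}
Let Assumption~\ref{ass} hold. Let $K$ and $x^\top Px$ be the gain and the value of the unconstrained linear quadratic regulator, and put $\Phi:=A+BK$. The design parameters are a step $\Delta>0$, a margin $\gamma>0$, and a horizon $N\ge1$.

For $z=(v_0,\dots,v_{N-1})$, with $v_j:=0$ for $j\ge N$, the prediction is generated by the Euler model
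\begin{align}
x_0&=x,\qquad x_{j+1}=\Psi x_j+\Delta Bv_j, \label{euler}\\
\Psi&:=I+\Delta(\Phi+\gamma I),\qquad y_j:=(x_j,Kx_j+v_j).\nonumber
\end{align}

The terminal set does not depend on $(\Delta,\gamma,N)$. Fix $\bar\Delta,\bar\gamma>0$ such that $\bar\Psi:=I+\bar\Delta(\Phi+\bar\gamma I)$ is Schur stable, and an integer $\bar r$ with $\|\bar\Psi^{\bar r}\|_\infty\le\frac12$. Fix $\omega>0$ such that $\|x\|_\infty\le\omega$ implies $(x,Kx)\in\frac12\Y$. Let $F$ be the matrix obtained by stacking $\pm\omega^{-1}\bar\Psi^r$ for $0\le r<\bar r$. We take $\gamma\le\bar\gamma$, $\Delta\le\frac12$, and $\Delta(\bar\Delta^{-1}+\bar\gamma)\le1$, and define
\begin{align}
\Z:=\{\xi: Gy_j\le\mathbf 1\ (0\le j<N),\ Fx_N\le\mathbf 1\}. \label{Z}
\end{align}
This is a polytope with $O(N)$ inequalities and $0\in\inte\Z$.

For $s<1$, let
\[
b(s):=\frac{(\max\{0,s-1+\Delta\})^2}{1-s}.
\]
This function is convex and has a locally Lipschitz derivative. It vanishes for $s\le1-\Delta$ and tends to infinity as $s\to1$. For a vector, $b$ denotes the sum over its entries. On $\inte\Z$, define
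\begin{align}
f(\xi)&:=\Delta\sum_{j=0}^\infty\ell(y_j),\nonumber\\
W(\xi)&:=f(\xi)+\Delta\sum_{j=0}^{N-1}b(Gy_j)+b(Fx_N). \label{W}
\end{align}
The part of $f$ with $j\ge N$ is a quadratic form in $x_N$, obtained offline from a Lyapunov equation. The proposed controller is
\begin{subequations}\label{ctrl}
\begin{align}
\dot v_j&=\frac{v_{j+1}-v_j}{\Delta}-\gamma v_j-\frac{k(t)}{\Delta}\nabla_{v_j}W(\xi),\\
u&=Kx+v_0,
\end{align}
\end{subequations}
where $0\le j<N$ and $k$ is nonnegative, measurable, and locally bounded. The right-hand side is evaluated by one forward and one backward recursion over the horizon. No projection or linear solve is needed. The derivatives of $b$ take the place of the dynamic multipliers of \cite{YIH}.

\subsection{Dissipativity and Closed-Loop Guarantees}
Let $S\xi:=(x_1,v_1,\dots,v_{N-1},0)$ be the shift by one full stage. Because the prediction model is Euler's, the closed loop (\ref{plant}), (\ref{ctrl}) is exactly
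\begin{align}
\dot\xi=\frac{S\xi-\xi}{\Delta}-\gamma\xi+\Big(d,\,-\frac{k}{\Delta}\nabla_zW\Big). \label{loop}
\end{align}
The first term points along the segment from a feasible plan to its shift, so convexity controls it without any discretization error.
\smallskip

\begin{lemma}\label{lem:diss}
Under Assumption~\ref{ass}, $S\Z\subset\Z$, and every solution of (\ref{loop}) in $\inte\Z$ satisfies, almost everywhere,
\begin{align}
\dot W\le-\ell(x,u)-\gamma W-\frac{k}{\Delta}|\nabla_zW|^2+d^\top\nabla_xW. \label{diss}
\end{align}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:diss}.
\end{IEEEproof}
\smallskip

Thus the closed loop is strictly passive from $d$ to $\nabla_xW$ at every gain. This leads to the first result.
\smallskip

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there is a constant $C_0$, independent of $(\Delta,\gamma,N,k)$, such that the following holds whenever $\varepsilon_0:=C_0(\Delta+\gamma)\le\frac14$. The controller (\ref{ctrl}) with the polytope (\ref{Z}) is an anytime design. Moreover, let $\xi(0)\in\inte\Z$.
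\begin{enumerate}
\item[(i)] If $d=0$, the solution remains in $\inte\Z$, so $y(t)\in\Y$ for all $t\ge0$. It satisfies
\[
W(\xi(t))\le e^{-\gamma t}W(\xi(0)),\qquad J\le W(\xi(0)).
\]
The origin is exponentially stable and attracts $\inte\Z$.
\item[(ii)] If $C_0V(\bar x)\le N\Delta$ and $\varepsilon\in[\varepsilon_0,1]$, there is a plan $z$ with $((1-\varepsilon)\bar x,z)\in\inte\Z$ and $W((1-\varepsilon)\bar x,z)\le V(\bar x)$.
\item[(iii)] Let $d=0$, $k(t)\ge k_0\ge0$, and $x(0)=(1-\varepsilon)\bar x$, with $\bar x$ as in (ii) and $\varepsilon\in[2\varepsilon_0,1]$. Then
\[
J\le V(\bar x)+C_0\varepsilon+e^{-k_0\varepsilon/C_0}\,W(\xi(0)).
\]
\item[(iv)] Let $k(t)\ge k_0>0$, and let $d$ be measurable with $d(t)\in\gamma'\X$ for some $0\le\gamma'<\gamma$. Then $y(t)\in\Y$ for all $t\ge0$, and
\[
W(\xi(t))\le e^{-\gamma t}W(\xi(0))+C'\sup_{\tau\le t}|d(\tau)|,
\]
where $C'$ depends on the design and on $(k_0,\gamma',\xi(0))$.
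\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}
\smallskip

Given $c>0$ and $\varepsilon\le\frac14$, take $\Delta=\gamma=\varepsilon/(2C_0)$ and $N=\lceil C_0c/\Delta\rceil$. The design then has size $O(1/\varepsilon)$, and its domain contains $(1-\varepsilon)\{V\le c\}$. Since $V$ is convex, $V(\bar x)$ exceeds $V((1-\varepsilon)\bar x)$ by only $O(\varepsilon)$ on compact subsets of the interior of $\{V<\infty\}$.

Several ingredients come from earlier work. The transfer of invariance and cost decrease from the Euler model to the plant is the idea of \cite{BMP}. Shifting and then descending is the principle of \cite{SMR,DG}. Barrier functions and their flows are used for MPC in \cite{WH,FE14,FE17}, and the repulsion from the boundary behind (iv) resembles funnel control \cite{IRS}. Theorem~\ref{thm:main} obtains all four guarantees for one flow on a fixed finite-dimensional space, without resets, exact optimization, or a threshold on the gain.
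\smallskip

\begin{remark}(Robustness)
The signal $d$ may represent a model error. The set $\gamma'\X$ in (iv) does not shrink as $k_0\to0$. This relies on the growth of $\nabla W$ near the boundary of $\Z$, so the flow can become stiff. Part (i) does not rely on this effect, since it allows $k\equiv0$.
\end{remark}
\smallskip

\begin{remark}(Initialization)\label{rem:init}
A strictly feasible plan for $x(0)\in\inte\X$ can be generated by the same gradient field. Start from $z=0$ and integrate $dz/d\tau=-\nabla_zW(\tau x(0),z)$ over $\tau\in[0,1]$. Appendix~\ref{app:main} shows that this path stays in $\inte\Z$.
\end{remark}

\subsection{First-Order Barrier}
One might expect a better prediction model to reduce the size far below $1/\varepsilon$. The obstacle is that the slack variables of any anytime design form a positive linear system. The next lemma limits how sharply such a system can switch.
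\smallskip

\begin{lemma}\label{lem:edge}
There is an absolute constant $\kappa_0>0$ with the following property. Let $H$ be a Metzler matrix of order at most $L$, let $\alpha,s\ge0$, and suppose that $\varphi(t):=\alpha^\top e^{Ht}s\le2$ for all $t\ge0$. Then, for every $T>0$,
\begin{align}
\int_0^T(T-t)\varphi\,dt+\int_T^{2T}(t-T)(2-\varphi)\,dt\ge\frac{\kappa_0T^2}{L}. \label{edge}
\end{align}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:edge}.
\end{IEEEproof}
\smallskip

The closest result known to us is that of Aldous and Shepp \cite{AS}: the absorption time of a Markov chain with $L$ transient states has squared coefficient of variation at least $1/L$. It excludes a narrow pulse, but it does not exclude a broad response with one sharp edge. Lemma~\ref{lem:edge} does so, without any bound on the entries of $H$, $\alpha$, or $s$.

A sharp edge is needed whenever the constraints force a bang-bang input. One such problem is the oscillator
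\begin{align}
&\dot x^{(1)}=x^{(2)},\qquad \dot x^{(2)}=-x^{(1)}+u,\nonumber\\
&\Y=[-4,1]\times[-5,5]\times[-1,1]. \label{osc}
\end{align}
Let $x^\circ:=(1,-4)$. From $x^\circ$, the input $u=1$ leads to $(-3,0)$ in time $\pi/2$. The input $u=-1$ then traces the half circle
\[
\Gamma:=\{x:(x^{(1)}+1)^2+(x^{(2)})^2=4,\ x^{(2)}\ge0\}
\]
to $(1,0)$, and $u=\frac12$ leads from there to the origin. This trajectory is admissible. Hence $x^\circ$ and $\Gamma$ lie in $\{V\le c\}$ for some finite $c$.
\smallskip

\begin{theorem}\label{thm:barrier}
In each of the following cases there is $\kappa>0$, depending only on the plant, such that every anytime design of size $L$ with the stated property, where $\varepsilon\in[0,1]$, satisfies $\varepsilon\ge\kappa/L$.
\begin{enumerate}
\item[(a)] The problem is (\ref{osc}), and $(1-\varepsilon)x^\circ\in\X$.
\item[(b)] The pair $(A,B)$ is stabilizable, $m=1$, $\Y=\R^n\times[-1,1]$, and $A$ has at least two eigenvalues with positive real part, counted with multiplicity. Further, $(1-\varepsilon)\mathcal C\subset\X\subset\mathcal C$, where $\mathcal C$ is the set of states from which some admissible trajectory tends to the origin.
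\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:barrier}.
\end{IEEEproof}
\smallskip

Theorems~\ref{thm:main} and \ref{thm:barrier}(a) together give the exact order.
\smallskip

\begin{corollary}
Under Assumption~\ref{ass} and for fixed $c$, the least size of an anytime design whose domain contains $(1-\varepsilon)\{V\le c\}$ is $O(1/\varepsilon)$ as $\varepsilon\to0$. For (\ref{osc}) and $c\ge V(x^\circ)$, it is of order exactly $1/\varepsilon$.
\end{corollary}
\smallskip

\begin{remark}(Scope of the barrier)
The barriers in \cite{God,BC} concern the consistency order of a discretization. Theorem~\ref{thm:barrier} assumes no grid or stage structure. It is also not a count of the edges of $\X$, since a projection of a polyhedron with $L$ facets can have exponentially many edges \cite{BN}. The theorem does not cover nonlinear or time-varying shifts, such as \cite{DG}, or nonpolyhedral sets, such as \cite{MD}. The constant $\kappa_0$ given by our proof is very small, so the theorem is a statement about the order.
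\end{remark}

\subsection{Extensions of the Barrier}

\subsubsection{Exact Optimization}
For the usual stagewise formulation, the barrier persists even with an infinitely fast optimizer and no shift. Call $\X$ {\it viable} if, from each of its points, some admissible trajectory of the plant remains in $\X$. This is necessary for any control law applied in continuous time to keep both the constraints and the feasibility of its optimization problem on $\X$.
\smallskip

\begin{theorem}\label{thm:exact}
Let $\X$ be the set of $x_0\in\R^2$ for which
\begin{align*}
&x_{j+1}=A_jx_j+B_ju_j,\quad u_j\in U_j\quad(0\le j<N),\\
&x_j\in X_j\quad(0\le j\le N)
\end{align*}
is feasible. Here $A_j$ and $B_j$ are arbitrary, the $X_j\subset\R^2$ are polyhedra, and the $U_j$ are compact intervals, described by $L$ inequalities in total. If $\X$ is viable for (\ref{osc}) and contains $(1-\varepsilon)\Gamma$ with $\varepsilon\in[0,1]$, then $\varepsilon\ge1/(32L)$.
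\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}
\smallskip

\subsubsection{Sampled-Data Controllers}
The barrier also applies to discrete-time MPC at a high sampling rate, with any input parametrization whose recursive feasibility is certified by a fixed affine shift.
\smallskip

\begin{corollary}\label{cor:sampled}
Let (\ref{osc}) be driven through a zero-order hold with period $\delta\le1$. In Definition~\ref{def}, replace 2) by the requirement that one step of the plant, together with a fixed affine update $z^+=M(\xi)$, maps $\Z$ into itself. If $(1-\varepsilon)x^\circ\in\X$, then $\varepsilon\ge\kappa/L-C\delta$, with absolute constants $\kappa,C>0$.
\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{app:barrier}.
\end{IEEEproof}

\section{Worked Example}
We compare two prediction models analytically on the oscillator (\ref{osc}).

First, take the exact zero-order-hold model used in \cite{YIH}, with step $\Delta$ and horizon $N$. Impose the state and input bounds at every stage, scaled by $\theta\in(0,1]$, so that $L=6N+4$. The constant input $u=-\theta$ is feasible from every point of $\theta\Gamma$. By Theorem~\ref{thm:exact}, the feasible set can be viable only if
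\[
1-\theta\ge\frac{1}{32(6N+4)}.
\]
Thus the untightened problem is not recursively feasible in continuous time for any $\Delta$ and $N$. For a fixed horizon length $N\Delta$, a tightening of order at least $\Delta$ is necessary, although the overshoot of the state between grid points is only $O(\Delta^2)$.

Second, take the controller (\ref{ctrl}) with the optimizer halted. Solving (\ref{loop}) gives
\[
y(t)=e^{-\gamma t}\sum_{j=0}^\infty e^{-t/\Delta}\frac{(t/\Delta)^j}{j!}\,y_j,
\]
where the $y_j$ form the initial plan. The plant follows a damped Poisson average of admissible points, which explains why the constraints hold at all times. A switch planned at stage $j=T/\Delta$ is spread according to an Erlang law with mean $T$ and variance $T^2/j$. If $\varphi$ is twice the distribution function of this law, it has a positive realization of order $j+1$, and the left-hand side of (\ref{edge}) is at most $T^2/j$. Hence the shift in (\ref{ctrl}) attains the order in Lemma~\ref{lem:edge}.

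\section{Concluding Remarks}
For stabilizable linear plants with polytopic constraints and quadratic cost, a finite-dimensional iMPC started from a strictly feasible plan can keep the constraints and stabilize the plant at every optimizer gain. Among polyhedral designs with an affine shift, accuracy $\varepsilon$ requires on the order of $1/\varepsilon$ inequalities in the worst case, and the Euler model attains this order.

The best constant in Lemma~\ref{lem:edge} remains open. So does the attainable size for nonlinear shifts with a prescribed Lipschitz constant, which would be relevant to analog implementations.

\appendices

\section{Proof of Lemma~\ref{lem:diss}}\label{app:diss}
We have
\begin{align}
\Psi=\frac{\Delta}{\bar\Delta}\bar\Psi+\Big(1-\frac{\Delta}{\bar\Delta}-\Delta(\bar\gamma-\gamma)\Big)I, \label{comb}
\end{align}
with nonnegative coefficients whose sum is at most one. Using a norm in which $\bar\Psi$ is a strict contraction, we obtain
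\begin{align}
\|\Psi^j\|\le Ce^{-j\Delta/C}. \label{decay}
\end{align}
Here and in Appendix~\ref{app:main}, $C$ denotes constants independent of $(\Delta,\gamma,N,k)$ and of the initial state. In particular, $f$ is a finite positive definite quadratic form in $\xi$, and $W$ is convex with $W(0)=0$.

Let $Fx<\mathbf 1$. The entries of $F\bar\Psi x$ are entries of $Fx$, except for those of $\pm\omega^{-1}\bar\Psi^{\bar r}x$. The latter are at most $\frac12$ and contribute nothing to $b$. Hence $b(F\bar\Psi x)\le b(Fx)$. By (\ref{comb}), convexity, and $b(0)=0$, we get $F\Psi x<\mathbf 1$ and $b(F\Psi x)\le b(Fx)$.

Now let $\xi\in\inte\Z$. The plan $S\xi$ generates $y_1,y_2,\dots$ and has terminal state $\Psi x_N$. Since $y_N\in\frac12\Y$, we have $b(Gy_N)=0$. Therefore $S\xi\in\inte\Z$ and
\[
W(S\xi)\le W(\xi)-\Delta\ell(y_0).
\]
Taking closures gives $S\Z\subset\Z$. Convexity gives
\[
\nabla W^\top(S\xi-\xi)\le-\Delta\ell(y_0),\qquad \nabla W^\top\xi\ge W.
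\]
Substitution of (\ref{loop}), with $y_0=(x,u)$, proves (\ref{diss}).

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The constant $C_0$ is chosen large enough for the finitely many requirements below, including the bounds on $\Delta$ and $\gamma$ in Section III-A.

{\it Part (i).} The vector field is locally Lipschitz in $\xi$ on $\inte\Z$, and the sublevel sets of $W$ are compact subsets of $\inte\Z$. By (\ref{diss}), the solution exists for all time and satisfies both estimates. Since $W\ge f$, with equality near the origin, exponential stability follows. For $k\equiv0$ the flow is linear, so invariance extends to the closure $\Z$. Thus Definition~\ref{def} holds.

{\it Part (ii).} The case $\bar x=0$ is trivial. Otherwise, take an admissible trajectory $y^*=(x^*,u^*)$ from $\bar x$ with cost $J^*\le(1+\Delta)V(\bar x)$. Fix an ellipsoid $\{x^\top Px\le r\}$, $r>0$, on which $Fx\le\frac14\mathbf 1$. Outside it, $\ell$ is bounded below by a positive constant, so $x^*$ enters it by time $CV(\bar x)\le N\Delta$. From the entry time on, replace the input by $Kx^*$. This preserves admissibility, keeps the state in the ellipsoid, and does not increase the cost. Thus $v^*:=u^*-Kx^*$ vanishes after time $N\Delta$.

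Let $\hat y_j$, $\hat x_j$, $v_j$, and $\mu_j$ be the averages of $y^*$, $x^*$, $v^*$, and $|y^*|$ over $[j\Delta,(j+1)\Delta]$. Then $\hat y_j\in\Y$ and $\mu_j\le C$. By Jensen's inequality,
\[
\Delta\sum_j\ell(\hat y_j)\le J^*,\qquad \Delta\sum_j\mu_j^2\le CJ^*.
\]
Apply (\ref{euler}) to $\bar x$ and these $v_j$. Put $r_j:=x^*(j\Delta)-\hat x_j$ and $e_j:=x_j-x^*(j\Delta)$. Since $|\dot x^*|\le C|y^*|$, we have $|r_j|\le C\Delta\mu_j$ and $|x^*(j\Delta)|\le C\mu_j$. Integration of the plant over one interval gives
\[
e_{j+1}=\Psi e_j+\Delta\big(\gamma x^*(j\Delta)+\Phi r_j\big),\qquad e_0=0.
\]
Also, $y_j-\hat y_j=(e_j+r_j,K(e_j+r_j))$. By (\ref{decay}) and Young's convolution inequality,
\[
\|(y_j-\hat y_j)\|_p+\|(e_j)\|_p\le C(\Delta+\gamma)\|(\mu_j)\|_p,\quad p=2,\infty.
\]
Consequently, with $\eta:=C(\Delta+\gamma)$,
\[
Gy_j\le(1+\eta)\mathbf 1,\quad Fx_N\le(\tfrac14+\eta)\mathbf 1,\quad f\le(1+\eta)^2V(\bar x).
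\]
Multiply the state and the plan by $1-\varepsilon$, where $\varepsilon\ge\varepsilon_0\ge\eta+\Delta$. All arguments of $b$ are then at most $1-\Delta$, so $W=f\le V(\bar x)$.

{\it Part (iii).} Let $W_*(x):=\inf_zW(x,z)$, and choose $\rho>0$ with $\ell(x,u)\ge\rho|u-Kx|^2$. The quadratic form $f-\rho\Delta|z|^2$ is nonnegative, so $W$ is $2\rho\Delta$-strongly convex in $z$. Hence $|\nabla_zW|^2\ge4\rho\Delta(W-W_*)$, and (\ref{diss}) gives
\begin{align}
\dot W\le-4\rho k_0\,(W-W_*(x(t))). \label{gap}
\end{align}
By (\ref{decay}), $(x',0)\in\inte\Z$ and $W(x',0)\le1$ whenever $|x'|\le1/C$. Put $\lambda:=(\varepsilon-\varepsilon_0)/(1-\varepsilon_0)\in[\varepsilon/2,\varepsilon]$. Then
\[
x(t)=(1-\lambda)(1-\varepsilon_0)\bar x+\lambda x',\qquad x':=\frac{x(t)-x(0)}{\lambda}.
\]
Since $\Y$ is bounded, $|x'|\le Ct/\varepsilon$. Part (ii) and convexity give $W_*(x(t))\le V(\bar x)+\varepsilon$ for $t\le t_1:=\varepsilon/C$. By (\ref{gap}),
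\[
W(\xi(t_1))\le V(\bar x)+\varepsilon+e^{-4\rho k_0t_1}W(\xi(0)).
\]
Part (i), applied from time $t_1$, gives $J\le Ct_1+W(\xi(t_1))$. This proves the claim.

{\it Part (iv).} Consider the maximal solution in $\inte\Z$. Let $a(t):=\min\{a\ge0:x(t)\in a\X\}$. This function is Lipschitz, and $a(0)<1$. We have $x_1\in\X$ because $S\xi\in\Z$, and
\[
x+h\dot x=(1-h/\Delta-\gamma h)x+(h/\Delta)x_1+hd.
\]
Subadditivity of the gauge of $\X$, with $h\downarrow0$, gives
\[
\dot a\le-(\Delta^{-1}+\gamma)a+\Delta^{-1}+\gamma'
\]
almost everywhere. Therefore
\[
a(t)\le\bar a:=\max\Big\{a(0),\frac{1+\Delta\gamma'}{1+\Delta\gamma}\Big\}<1.
\]

For $x\in\bar a\X$, choose $\tilde z$ with $(x,\tilde z)\in\bar a\Z$. A ball of a fixed radius $r>0$ around this point lies in $\frac{1+\bar a}{2}\Z$, on which $W$ has a finite maximum $\bar W$. Apply the gradient inequality at $\xi=(x,z)$ to the points of this ball. With $D$ the diameter of $\Z$, we obtain
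\begin{align}
r|\nabla W(\xi)|\le\bar W+D|\nabla_zW(\xi)|. \label{repel}
\end{align}
The disturbance is bounded and $k\ge k_0>0$. Hence the last two terms of (\ref{diss}) have a sum bounded above by a constant, and $\dot W\le-\gamma W+\text{const}$. The solution therefore remains in a compact subset of $\inte\Z$ that does not depend on $d$, and it exists for all time. On this subset $\nabla_xW$ is bounded, and (\ref{diss}) yields the stated estimate.

For Remark~\ref{rem:init}, the segment $\tau x(0)$ lies in $\bar a\X$ for some $\bar a<1$. By (\ref{repel}), $dW/d\tau\le-|\nabla_zW|^2+|x(0)||\nabla_xW|$ is bounded above, so $W$ stays finite on $[0,1]$.

\section{Proof of Lemma~\ref{lem:edge}}\label{app:edge}
Rescale time so that $T=1$, and denote the left-hand side of (\ref{edge}) by $\mathcal E$. In this appendix, $C$ denotes absolute constants. The case $\varphi\equiv0$ is trivial. Since $L$ is only an upper bound on the order, we may assume that $L$ exceeds any fixed absolute constant.

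{\it Step 1: Poisson representation.} Delete the indices that lie on no directed path of $H$ from the support of $\alpha$ to that of $s$. This does not change $\varphi$. Afterwards $\alpha^\top e^H$ and $e^Hs$ are strictly positive, and
\[
(\alpha^\top e^H)_i\,(e^{Ht})_{ij}\,(e^Hs)_j\le\varphi(t+2)\le2.
\]
So $e^{Ht}$ is bounded, the eigenvalues of $H$ have nonpositive real parts, and $\tr e^{Ht}\le L$.

Put $R:=H-I$ and $\nu(dt):=e^{-t}\varphi(t)\,dt$. Both the density and the total mass of $\nu$ are at most $2$. Its Laplace transform is $\alpha^\top(\lambda I-R)^{-1}s$. The path expansion of cofactors, that is, Mason's formula \cite{Mason}, writes this as
\[
\sum_\pi\alpha_{i_0}H_{i_0i_1}\cdots H_{i_{r-1}i_r}s_{i_r}\,\frac{\det(\lambda I-R_\pi)}{\det(\lambda I-R)}.
\]
The sum is over sequences $\pi=(i_0,\dots,i_r)$, $r\ge0$, of distinct indices. The matrix $R_\pi$ is $R$ with these rows and columns deleted, and an empty determinant equals one.

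As $R$ is Metzler, $e^{R_\pi t}$ is nonnegative and bounded entrywise by the corresponding block of $e^{Rt}$. Thus $R$ and $R_\pi$ are Hurwitz, the determinants are positive for $\lambda\ge0$, and
\begin{align}
0\le n_\pi(t):=\tr e^{Rt}-\tr e^{R_\pi t}\le Le^{-t}. \label{levy}
\end{align}
The logarithmic derivative of the determinant ratio is
\[
\tr(\lambda I-R_\pi)^{-1}-\tr(\lambda I-R)^{-1}=-\int_0^\infty e^{-\lambda t}n_\pi(t)\,dt.
\]
The ratio is therefore a positive constant times
\[
\exp\Big(-\int_0^\infty(1-e^{-\lambda t})\,\frac{n_\pi(t)}{t}\,dt\Big).
\]
By Campbell's formula \cite{Kingman}, this is the Laplace transform of the sum $\zeta_\pi$ of the points of a Poisson process on $(0,\infty)$ with intensity $n_\pi(t)/t$. We conclude that
\begin{align}
\nu=\sum_\pi w_\pi\,\mathrm{Law}(\zeta_\pi),\qquad w_\pi\ge0,\quad\sum_\pi w_\pi\le2. \label{mix}
\end{align}
This is an algebraic form of the known decomposition of a Markov path into its loop erasure and a Poisson ensemble of loops \cite{LeJan}.

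{\it Step 2: Random splitting into three parts.} Let $(t_i)$ be a nonempty summable family of positive numbers. Put $\Sigma:=\sum t_i$ and $\sigma^2:=\sum t_i^2$. Give the $t_i$ independent uniform labels in $\{1,2,3\}$, and let $\zeta_l$ be the sum of those with label $l$. We claim that
\begin{align}
\Prob\Big(\zeta_1,\zeta_2\le\frac\Sigma3-\frac\sigma6,\ \ \zeta_3\le\frac\Sigma3+37\sigma\Big)\ge\kappa_1 \label{split}
\end{align}
for an absolute constant $\kappa_1>0$.

Normalize $\sigma=1$, and set $\theta_i:=\min\{1,37t_i\}$. Let $\Prob'$ assign the labels independently with probabilities $(1-\theta_i,1-\theta_i,1+2\theta_i)/3$. Its likelihood ratio has second moment $\prod_i(1+2\theta_i^2)\le e^{2\cdot37^2}$ under $\Prob$. By the Cauchy--Schwarz inequality, it suffices to show that the event has $\Prob'$-probability at least $\frac12$.

Put $\mu:=\sum\theta_it_i$ and $r^2:=\sum_{\theta_i<1}t_i^2$. Since $t_i\le1$,
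\[
37\ge\mu\ge(1-r^2)+37r^2\ge\max\{1,12r\}.
\]
Under $\Prob'$, each of $\zeta_1,\zeta_2$ has mean $(\Sigma-\mu)/3$ and variance at most $r^2$. By Chebyshev's inequality, each deviates from its mean by more than $\mu/6$ with probability at most $\frac14$. If neither does, both lie in $[\Sigma/3-\mu/2,\Sigma/3-\mu/6]$, and $\zeta_3\le\Sigma/3+\mu$. This proves (\ref{split}).

{\it Step 3: Three independent copies.} Fix $\pi$, and take three independent copies of its Poisson process, with sums $\zeta_1,\zeta_2,\zeta_3$. Their superposition $(t_i)$ is Poisson with intensity $3n_\pi(t)/t$. Conditionally on the superposition, the labels of the copies are independent and uniform \cite{Kingman}.

Let $\Sigma'$ be the sum of the points below $1/(6L)$. Campbell's formula, (\ref{levy}), and $e^a-1\le2a$ on $[0,1]$ give $\mathbb E\,e^{6L\Sigma'}\le e^{6L}$. Hence $\Prob(\Sigma'\ge2)\le e^{-6L}$. If $\Sigma\ge3$ and $\Sigma'<2$, the remaining points sum to at least one, so $\sigma^2\ge1/(6L)$.

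Set $h:=1/(12\sqrt{6L})$ and $p_\pi:=\Prob(1\le\zeta_\pi\le1+h)$. The event
\[
\mathcal B:=\{3\le\Sigma\le3+3h,\ \sigma\ge12h\}
\]
depends only on the superposition, and $\Prob(\mathcal B)\ge p_\pi^3-e^{-6L}$. On $\mathcal B$, let $j\ge0$ be the integer with $2^j\le\sigma/(12h)<2^{j+1}$. The event in (\ref{split}) then implies
\[
\zeta_1,\zeta_2\le1-2^jh,\qquad 1\le\zeta_3\le1+889\cdot2^jh,
\]
where $\zeta_3\ge1$ follows from $\Sigma\ge3$. Define
\begin{align*}
a_{\pi j}&:=\Prob(\zeta_\pi\le1-2^jh),\\
b_{\pi j}&:=\Prob(1\le\zeta_\pi\le1+889\cdot2^jh).
\end{align*}
Conditioning on the superposition, and then using a union bound and the independence of the copies, we get
\[
\kappa_1\big(p_\pi^3-e^{-6L}\big)\le\sum_{j\ge0}a_{\pi j}^2b_{\pi j}.
\]
Taking cube roots gives
\begin{align}
p_\pi\le e^{-2L}+C\sum_{j\ge0}a_{\pi j}^{2/3}b_{\pi j}^{1/3}. \label{cube}
\end{align}

{\it Step 4: Summation.} By (\ref{mix}), the definition of $\mathcal E$, and the bound on the density of $\nu$,
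\[
\sum_\pi w_\pi a_{\pi j}\le\frac{\mathcal E}{2^jh},\qquad\sum_\pi w_\pi b_{\pi j}\le C2^jh.
\]
Multiply (\ref{cube}) by $w_\pi$, sum over $\pi$, and apply H\"older's inequality:
\[
\nu([1,1+h])\le2e^{-2L}+C\mathcal E^{2/3}h^{-1/3}\sum_{j\ge0}2^{-j/3}.
\]
On the other hand,
\[
\nu([1,1+h])\ge e^{-2}\int_{1+h/2}^{1+h}\varphi\,dt\ge e^{-2}\Big(h-\frac{2\mathcal E}{h}\Big).
\]
With $\chi:=\mathcal E/h^2$, these bounds give
\[
e^{-2}(1-2\chi)\le2e^{-2L}/h+C\chi^{2/3}.
\]
For large $L$, the first term on the right is below $e^{-2}/2$. Thus $\chi$ is at least a positive absolute constant. Since $h^2=1/(864L)$, the lemma follows.

\section{Proofs of Theorem~\ref{thm:barrier} and Corollary~\ref{cor:sampled}}\label{app:barrier}
We first recall the classical link between invariant polyhedra and Metzler matrices \cite{CH}, in the form needed here. Work in the affine hull of $\Z$, and describe $\Z$ there by irredundant affine inequalities $s_i(\xi)\ge0$, $1\le i\le L'$, where $L'\le L$. Put $s_0:=1$.

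For $k\equiv0$, the derivative $\dot s_i$ is an affine function of $\xi$. By invariance, it is nonnegative on the facet $\Z\cap\{s_i=0\}$. The affine Farkas lemma gives $\dot s_i=\sum_{j=0}^{L'}H_{ij}s_j$ with $H_{ij}\ge0$ for $j\ne i$. Together with $\dot s_0=0$, this reads $\dot s=Hs$ with $H$ Metzler. Since $1-u\ge0$ on $\Z$, the same lemma gives $1-u=\alpha^\top s$ with $\alpha\ge0$.

Thus $\varphi:=1-u$ satisfies the hypotheses of Lemma~\ref{lem:edge}, with order at most $2L$, along every trajectory in $\Z$ with $k\equiv0$. Inequality (\ref{edge}) becomes
\begin{align}
\int_0^{2T}\big(|T-t|-(T-t)u(t)\big)\,dt\ge\frac{\kappa_0T^2}{2L}. \label{switch}
\end{align}

{\it Case (a).} Take such a trajectory from $(1-\varepsilon)x^\circ$. Variation of constants and the state constraint give
\begin{align}
1\ge x^{(1)}(3\pi/2)=4(1-\varepsilon)-\int_0^{3\pi/2}u(t)\cos t\,dt. \label{voc}
\end{align}
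Since $\int_0^{3\pi/2}|\cos t|\,dt=3$, it follows that
\[
\int_0^{3\pi/2}\big(|\cos t|-u(t)\cos t\big)\,dt\le4\varepsilon.
\]
The integrand is nonnegative. On $[0,\pi]$, $\cos t$ has the sign of $\pi/2-t$, and $|\cos t|\ge\frac2\pi|\pi/2-t|$. Hence (\ref{switch}) with $T=\pi/2$ gives $\varepsilon\ge\pi\kappa_0/(16L)$.

{\it Case (b).} Choose a real $2\times n$ matrix $\Pi$ of rank two with $\Pi A=A_u\Pi$, where both eigenvalues of $A_u$ have positive real part. By stabilizability, $(A_u,\Pi B)$ is controllable. For small $T>0$, choose $p\ne0$ such that $q(t):=p^\top e^{-A_ut}\Pi B$ vanishes at $T$. The function $q$ is a nonzero solution of a second-order linear equation with constant coefficients. Its zero at $T$ is therefore simple, and it is the only zero in $[0,2T]$ when $T$ is small. After a change of sign, $q(t)/(T-t)\ge\kappa_2>0$ on $[0,2T]\setminus\{T\}$.

Every admissible trajectory with $\Pi x$ bounded satisfies
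\[
\Pi x(0)=-\int_0^\infty e^{-A_ut}\Pi Bu(t)\,dt.
\]
In particular, $\Pi\mathcal C$ is bounded. The state $-\int_0^\tau e^{-At}B\operatorname{sign}q(t)\,dt$ belongs to $\mathcal C$ for every $\tau$, so
\[
\sup_{x\in\mathcal C}(-p^\top\Pi x)=\int_0^\infty|q|\,dt=:\bar q.
\]
From any $x\in\X$, a trajectory in $\Z$ with $k\equiv0$ keeps the state in $\X\subset\mathcal C$, so $\Pi x(t)$ is bounded. By (\ref{switch}),
\[
\bar q+p^\top\Pi x=\int_0^\infty(|q|-qu)\,dt\ge\frac{\kappa_2\kappa_0T^2}{2L}.
\]
The infimum of the left-hand side over $(1-\varepsilon)\mathcal C$ is $\varepsilon\bar q$. This proves (b).

{\it Corollary~\ref{cor:sampled}.} Let $S_\delta$ be the affine one-step map of $\xi$. Since $\Z$ is closed and convex and $S_\delta\Z\subset\Z$, it is invariant under $\dot\xi=(S_\delta\xi-\xi)/\delta$. So (\ref{switch}) holds along this auxiliary flow. Its state component satisfies $\dot x=Ax+Bu+O(\delta)$, uniformly because $\Y$ is bounded. The identity in (\ref{voc}) therefore holds up to $O(\delta)$, and the proof of (a) gives the claim.

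\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
The feasible set is obtained from $X_N$ by the backward recursion $Z\mapsto X_j\cap\{x:A_jx\in Z-B_jU_j\}$. In the plane, adding a segment to a polyhedron requires at most two further inequalities, and taking a linear preimage requires none. Hence $\X$ has at most $L$ edges. Viability implies that it is bounded. We may assume $\varepsilon\le1/20$, since otherwise the claim is immediate.

For $v\in[0,1]$, define
\begin{align*}
g(v)&:=\max\{p:(p,v)\in\X\},\\
e(v)&:=(1+g(v))^2+v^2.
\end{align*}
The function $g$ is concave and piecewise affine with at most $L$ pieces. From $(1-\varepsilon)\Gamma\subset\X$ we get
\[
g(v)\ge-(1-\varepsilon)+\sqrt{4(1-\varepsilon)^2-v^2}>0.
\]
Thus $g(0)\ge0.95$ and $e(v)\ge4-8\varepsilon$.

We also have $e(v)\le4$. Indeed, along an admissible trajectory from $(g(v),v)$, the quantity $(1+x^{(1)})^2+(x^{(2)})^2$ has derivative $2x^{(2)}(1+u)$, which is nonnegative while $x^{(2)}>0$. During that time $x^{(1)}$ increases within $(0,1]$, so $x^{(2)}$ must come arbitrarily close to zero. The initial value is therefore at most $4$.

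It follows that $g(\frac12)\le\sqrt{15}/2-1<g(0)$. By concavity, all slopes of $g$ on $[\frac12,1]$ are negative. At an interior point of one of these pieces, viability requires
\[
v-g'(v)\,(u-g(v))\le0\quad\text{for some }|u|\le1.
\]
The left-hand side is smallest at $u=-1$, where it equals $e'(v)/2$. Hence $e'\le0$ throughout the piece. Since $e''=2+2(g')^2\ge2$, the function $e$ decreases by at least $l^2$ over a piece of length $l$. The lengths sum to $\frac12$, so their squares sum to at least $1/(4L)$. Therefore
\[
4-8\varepsilon\le e(1)\le e(\tfrac12)-\frac1{4L}\le4-\frac1{4L},
\]
which gives $\varepsilon\ge1/(32L)$.

\end{document}
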